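# Lower bounds for improving Gaussian kernel quadrature by moving a few points at a time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The point-exchanging and vertex-moving methods improve an equal-weight quadrature formula with $N$ nodes by changing one node per iteration. In this paper, we study the limits of this approach when up to $k$ nodes may change at once. We consider the Gaussian kernel and the uniform measure on $[0,1]^d$ with $d$ fixed. Let $\varepsilon$ decay faster than every power of $N$, with $\varepsilon\ge\exp(-N^c)$ for a small $c=c(d)$, and fix $0<\theta<1$. From all but a vanishing fraction of the formulas with worst-case error at most $\varepsilon$, no descent method removes more than a fraction $\theta^d+o(1)$ of the squared error in fewer than $\lfloor\varepsilon^{-\theta}N^{-Ck^{1/d}}\rfloor$ iterations. The fraction $\theta^d$ is attained with $k=1$ if a slight increase of the error is tolerated. For $\varepsilon=\exp(-N^c)$, we determine up to a constant factor the value of $k$ at which the obstruction disappears.

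**Keywords** kernel quadrature, worst-case error, point exchange, vertex moving, local search, lower bound

## 1. Introduction

In a reproducing kernel Hilbert space (RKHS), the worst-case error of a quadrature formula is an explicit function of its nodes. It is therefore natural to fix the number $N$ of nodes and to improve them a few at a time. Oshiro and Tanaka [1] proposed two methods of this kind and tested them with the Gaussian kernel on the unit square. For the first method, they proved that the squared error decreases geometrically to the level $4/N$ from every initial formula.

For the Gaussian kernel, far more accurate formulas exist. This raises the following questions.

(1) Can a better rule for choosing the moves keep improving a formula that is already accurate?

(2) Does it help to move $k$ nodes at once, and how large must $k$ be?

(3) How far can the level $4/N$ in the geometric bound be lowered?

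In this paper, we study these questions for the Gaussian kernel and the uniform measure on the cube. For errors $\varepsilon$ that are superpolynomially small but at least $\exp(-N^c)$, we show that almost all formulas of accuracy $\varepsilon$ trap every descent method with small $k$. At $\varepsilon=\exp(-N^c)$, the transition occurs when $k$ is of order $(\log(1/\varepsilon)/\log\log(1/\varepsilon))^d$. Below it, halving the error takes $\exp(\Omega(N^c))$ iterations. Above it, one iteration suffices. For question (3), we give upper and lower bounds, whose exponents do not match.

## 2. Preliminaries

Let $E=[0,1]^d$, let $\mu$ be the Lebesgue measure on $E$, and let $\mathcal H$ be the RKHS of $K(x,y)=\exp(-|x-y|^2/2)$. For a finite signed measure $\nu$ on $E$, put $\|\nu\|_K=\sup_{\|f\|_{\mathcal H}\le1}|\int f\,d\nu|$. We identify an equal-weight formula with $X=(x_1,\dots,x_N)\in E^N$. Its worst-case error is

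$$
e(X)=\|\sigma_X\|_K,\qquad \sigma_X=\frac1N\sum_{j=1}^N\delta_{x_j}-\mu .
$$

We write $\operatorname{vol}$ for the Lebesgue measure on $E^N$. We put $\operatorname{dist}(X,Y)=\min_\pi\max_j|x_j-y_{\pi(j)}|$, where $\pi$ runs over the permutations. Throughout, $d$ is fixed, $N$ is large, and $C$ denotes positive constants depending only on $d$.

**Definition 1** A *$k$-move* replaces at most $k$ nodes by arbitrary points of $E$. A *descent method* is any rule for choosing moves that never increases $e$.

Let $\Pi_m$ be the space of polynomials of total degree at most $m$, where $m\ge1$. Norms of polynomials are taken on $E$. We use the Markov and Nikolskii inequalities

$$
\|\partial_l p\|_\infty\le2m^2\|p\|_\infty,\qquad \|p\|_\infty\le(m+1)^d\|p\|_2\qquad(p\in\Pi_m), \tag{1}
$$

and the Remez inequality of Brudnyi and Ganzburg [2],

$$
\mu\{|p|\le t\|p\|_\infty\}\le4d\,t^{1/m}\qquad(0\ne p\in\Pi_m,\ t>0). \tag{2}
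$$

**Lemma 2** Let $w(x)=\exp(-|x|^2/2)$ and $\tau_m=\sqrt{(2d)^{m+1}/(m+1)!}$.

(a) If $\nu$ annihilates $\Pi_m$, then $\|\nu\|_K\le\tau_m|\nu|(E)$.

(b) If $p\in\Pi_m$, then $\|wp\|_{\mathcal H}\le C^m\sqrt{m!}\,\|p\|_\infty$.

**Proof** Let $\|f\|_{\mathcal H}\le1$. By the reproducing property, the $n$th derivative of $f$ in any unit direction is bounded by $\sqrt{(2n-1)!!}\le\sqrt{2^nn!}$. Taylor's formula at the origin gives (a).

The functions $wx^\alpha/\sqrt{\alpha!}$ are orthonormal in $\mathcal H$ [3]. Expansion in Chebyshev polynomials shows that the absolute values of the monomial coefficients of $p$ sum to at most $C^m\|p\|_\infty$. Since $\alpha!\le m!$, (b) follows. (QED)

## 3. Existing results

### 3.1 Point exchange and vertex moving

Both methods of [1] perform 1-moves. The point-exchanging method selects the outgoing and incoming nodes from the linearized squared error. It satisfies

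$$
e(X^{(t)})^2\le\frac4N+\Bigl(e(X^{(0)})^2-\frac4N\Bigr)\Bigl(1-\frac1N\Bigr)^t \tag{3}
$$

for every $X^{(0)}$, although it need not be a descent method. The vertex-moving method applies a gradient step to a random node, and [1] gives no bound for it. Exchanges of single nodes are also used to refine the output of kernel thinning [4].

### 3.2 Gradient flows

Chen et al. [5] studied stationary points of $e$ and a noisy gradient descent for computing them. Chizat et al. [6] proved local polynomial rates for the mean-field gradient flow with Sobolev kernels, which are tight for the uniform target. Lin and Rigollet [7] gave a smooth kernel for which the linearized flow decays slowly. Thus it is known that small eigenvalues of the kernel slow down gradient dynamics.

### 3.3 Lower bounds for local changes

Smirnov and Vershynin [8] determined how many points of a random sample must be moved to reduce its Kolmogorov–Smirnov discrepancy. Their setting places no condition on intermediate point sets. In combinatorial optimization, there are specially constructed instances on which every improving path to a local optimum is exponentially long; see [9].

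### 3.4 Remaining problems

The results of Section 3.2 concern particular dynamics, and those of Section 3.3 do not concern kernel quadrature. We know of no earlier lower bound for this problem that covers every descent rule, long jumps, and coordinated moves of many nodes. The last point is the main difficulty, because the effects of the moved nodes can cancel to high order.

## 4. Lower bound for moving $k$ nodes

### 4.1 Main theorem

**Theorem 3** There are $c,C_0>0$, depending only on $d$, with the following property. Let $\varepsilon=\varepsilon_N$ and $L=\log(1/\varepsilon)$ satisfy

$$
L/\log N\to\infty,\qquad L\le N^c. \tag{4}
$$

Then $\Omega=\{X\in E^N:e(X)\le\varepsilon\}$ has positive volume for large $N$. Fix $\theta,\eta\in(0,1)$ and draw $X^{(0)}$ uniformly from $\Omega$. With probability tending to 1, we have $e(X^{(0)})\ge(1-\eta)\varepsilon$, and the following statements hold.

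(i) For every $k\ge1$, every sequence $X^{(0)},\dots,X^{(T)}$ of $k$-moves with

$$
\sum_{t=0}^Te(X^{(t)})\le\varepsilon^{1-\theta}N^{-C_0k^{1/d}} \tag{5}
$$

satisfies $\operatorname{dist}(X^{(0)},X^{(T)})\le\varepsilon^{1-\theta}$ and

$$
e(X^{(T)})^2\ge(1-\theta^d-\eta)\,\varepsilon^2 .
$$

(ii) Some sequence of 1-moves satisfies (5) with $k=1$, keeps the error at most $(1+\eta)\varepsilon$, and ends with $e(X^{(T)})^2\le(1-\theta^d+\eta)\varepsilon^2$.

(iii) A single move of at most $C_0(L/\log L)^d$ nodes reduces the error to at most $\eta\varepsilon$.

For a descent method, (5) holds whenever $T+1\le\varepsilon^{-\theta}N^{-C_0k^{1/d}}$. Taking $\theta=1/2$, we see that if $k\le(L/(4C_0\log N))^d$, then halving the error takes at least $\varepsilon^{-1/4}-1$ iterations. When $L=N^c$, this range of $k$ agrees with (iii) up to a constant factor.

Condition (5) also covers methods that increase the error temporarily. Some restriction on the intermediate errors is necessary, since $N$ unrestricted exchanges reach any formula.

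To prove the theorem, we use four lemmas. The first two show that the error of a typical formula in $\Omega$ is spread evenly over many moments. The last two show that its nodes can hardly move.

### 4.2 Distribution of the moments

Let $q\ge1$ and $\mathcal P=\{p\in\Pi_q:\int p\,d\mu=0\}$. Let $u=(u_1,\dots,u_D)^\top$ be an $L^2(\mu)$-orthonormal basis of $\mathcal P$, with $D\times d$ Jacobian matrix $\nabla u$. Let $W(x)$ be the diagonal matrix whose entries are $s(1-s)$, where $s$ runs over the coordinates of $x$. Define

$$
z(X)=\frac1N\sum_ju(x_j),\qquad G(X)=\frac1N\sum_j\nabla u(x_j)W(x_j)\nabla u(x_j)^\top,
$$

$$
\Delta(X)=\sup\Bigl\{\Bigl|\int p\,d\sigma_X\Bigr|:p\in\Pi_{2q},\ \|p\|_2\le1\Bigr\}.
$$

Put $\rho=N^{-2/5}$ and $\mathcal G=\{X\in E^N:\Delta(X)\le\rho\}$. Let $\gamma_N$ be the centered Gaussian measure on $\mathbb R^D$ with covariance $I/N$, and let $\varphi$ be its density.

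The use of local limit theorems for random quadrature formulas and designs goes back to [10, 11]. Moving nodes along gradients of polynomials is a device of [12]. We combine these ideas.

**Lemma 4** There is $c_0=c_0(d)>0$ such that the following hold for large $N$, uniformly in $q\le N^{c_0}$.

(a) We have $\operatorname{vol}(E^N\setminus\mathcal G)\le\exp(-N^{1/6})$, and $G\succeq I$ on $\mathcal G$.

(b) If $X\in\mathcal G$ and $|b|\le2\rho$, there is a path $X(s)\in E^N$, $0\le s\le1$, starting at $X$, with $z(X(s))=z(X)+sb$. Each node has speed at most $N^{1/100}|b|$.

(c) Uniformly over Borel sets $A\subset\mathbb R^D$,

$$
\operatorname{vol}\{z\in A\}=(1+o(1))\gamma_N(A)+O(\exp(-N^{1/6})).
$$

**Proof** Put $\Gamma=N^{1/100}$. By (1), the dimensions and the norms of polynomials and derivatives used below are at most $Cq^C$. We choose $c_0$ so that these finitely many bounds are at most $\Gamma$.

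Hoeffding's inequality, applied to an orthonormal basis of $\Pi_{2q}$, gives

$$
\operatorname{vol}\{\Delta>\rho\}\le2\Gamma\exp(-N\rho^2/\Gamma)\le\exp(-N^{1/6}).
$$

The same bound holds for $\gamma_N\{|z|>\rho\}$.

The operator $\mathcal L=-\operatorname{div}(W\nabla\,\cdot\,)$ has the tensor Legendre polynomials as eigenfunctions. It maps $\mathcal P$ to itself, with eigenvalues at least 2. Hence $\bar G=\int\nabla u\,W\nabla u^\top d\mu$ satisfies $\bar G\succeq2I$ and $\mathcal Lu=\bar Gu$. Moreover,

$$
|z|\le\Delta,\qquad\|G-\bar G\|\le\Gamma\Delta,\qquad|\Delta(X)-\Delta(Y)|\le\Gamma\operatorname{dist}(X,Y).
$$

This proves (a).

For (b), consider the vector field

$$
U_j(X)=W(x_j)\nabla u(x_j)^\top G(X)^{-1}b\qquad(j=1,\dots,N).
$$

The factor $W$ keeps its flow in $E^N$, and $dz/ds=b$ along the flow. Start in $\mathcal G$. As long as $G\succeq I$ and $s\le1$, we have $|U_j|\le\Gamma|b|$. Therefore $\Delta\le3\Gamma^2\rho$ and $\|G-\bar G\|\le3\Gamma^3\rho=o(1)$. Thus $G\succeq I$ persists up to time 1, which proves (b).

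For (c), we compute the divergence of $U$. Each partial derivative of $G$ has norm at most $Cq^C/N$, so differentiating $G^{-1}$ contributes $O(\Gamma|b|)$ in total. Since $|z|\le3\rho$ along the flow,

$$
\operatorname{div}U=-Nz^\top\bar GG^{-1}b+O(\Gamma|b|)=-Nz\cdot b+O(\Gamma^3N\rho^3)=-Nz\cdot b+o(1).
$$

By Liouville's formula, the time-one map, which is injective, has Jacobian determinant

$$
(1+o(1))\,\frac{\varphi(z(X)+b)}{\varphi(z(X))}\qquad(X\in\mathcal G). \tag{6}
$$

The polynomial map $z$ is a submersion on $\mathcal G$, hence almost everywhere. Therefore the images under $z$ of $\operatorname{vol}$ and of its restriction to $\mathcal G$ have densities $\psi$ and $\psi_{\mathcal G}$. The latter is supported in $B=\{|z|\le\rho\}$. By (6) and Fubini's theorem,

$$
\psi(z')\varphi(z)\ge(1-o(1))\,\psi_{\mathcal G}(z)\varphi(z')\qquad\text{for almost all }(z,z')\in B^2.
$$

Integration in $z$ gives $\psi\ge(1-o(1))\varphi$ on $B$. Integration in $z'$ gives $\psi_{\mathcal G}\le(1+o(1))\varphi$. Together with the two tail bounds, this proves (c). (QED)

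### 4.3 Typical accurate formulas

From now on we assume (4), with $c\le\min\{c_0/2,1/(4d)\}$ sufficiently small. Put $n=2L/\log L$ and $q=\lfloor3n\rfloor$. For fixed $a>0$ and $m=\lfloor an\rfloor$, Stirling's formula gives

$$
\tau_m=\varepsilon^{a+o(1)},\qquad C^m\sqrt{m!}=\varepsilon^{-a+o(1)}. \tag{7}
$$

Choose the basis $u$ so that it diagonalizes the form $p\mapsto\|p\mu\|_K^2$ on $\mathcal P$. Let $1\ge\lambda_1\ge\dots\ge\lambda_D>0$ be the eigenvalues, and put $Q(z)=(\sum_i\lambda_iz_i^2)^{1/2}$. The measure $\sigma_X-(z(X)\cdot u)\mu$ annihilates $\Pi_q$ and has total variation at most $2+(q+1)^d$. Hence Lemma 2(a) and (7) give

$$
|e(X)-Q(z(X))|\le\varepsilon^2\qquad(X\in E^N). \tag{8}
$$

Let $D(a)$ be the number of $i$ with $\lambda_i\ge\varepsilon^{2a}$. For fixed $0<a\le2$, we have

$$
D(a)=(a^d+o(1))\,n^d/d!. \tag{9}
$$

Indeed, let $p\in\mathcal P$ with $\|p\|_2=1$, and let $m=\lfloor a'n\rfloor$ with $0<a'<3$. If $p\perp\Pi_m$, then $\|p\mu\|_K\le\varepsilon^{a'+o(1)}$ by Lemma 2(a). If $p\in\Pi_m$, then $\|p\mu\|_K\ge\int wp^2d\mu/\|wp\|_{\mathcal H}\ge\varepsilon^{a'+o(1)}$ by Lemma 2(b). The min–max principle gives (9) as $a'$ tends to $a$ from either side.

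Put $\mathcal E=\{z:Q(z)\le\varepsilon\}$ and $\Omega'=\{X:z(X)\in\mathcal E\}$.

**Lemma 5** The sets $\Omega$ and $\Omega'$ have positive volume, and their uniform distributions differ by $o(1)$ in total variation. If $X$ is uniform in $\Omega'$, the following hold.

(a) With probability tending to 1, $X\in\mathcal G$.

(b) For $r\le\sqrt N$, any $r$ of the nodes have joint density at most 2.

(c) For fixed $0<a<1$, in probability,

$$
\varepsilon^{-2}\sum_{i\le D(a)}\lambda_iz_i(X)^2\to a^d,\qquad\varepsilon^{-2}\sum_{i>D(a)}\lambda_iz_i(X)^2\to1-a^d.
$$

**Proof** The set $\mathcal E$ contains the cube $[-\varepsilon/\sqrt D,\varepsilon/\sqrt D]^D$, on which $\varphi\ge1$. Hence $\gamma_N(\mathcal E)\ge\exp(-N^{1/100})$ if $c$ is small. The additive errors in Lemma 4 are thus $o(\gamma_N(\mathcal E))$.

For $s\ge1$ and every Borel set $A$, we have $\gamma_N(sA)\le s^D\gamma_N(A)$. By (8), both $\Omega$ and $\Omega'$ lie between the sets $\{z\in(1\pm\varepsilon)\mathcal E\}$. Since $\varepsilon D\to0$, Lemma 4(c) shows that these sets have volume $(1+o(1))\gamma_N(\mathcal E)$. This proves the first claim, and (a) follows from Lemma 4(a).

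For (b), fix $r$ nodes and put $s=N/(N-r)$. The condition $X\in\Omega'$ says that the moment vector of the other $N-r$ nodes lies in a translate of $s\mathcal E$. By Anderson's inequality [13], translating a symmetric convex set does not increase its centered Gaussian measure. Also,

$$
\gamma_{N-r}(s\mathcal E)=\gamma_N(\sqrt s\,\mathcal E)\le s^{D/2}\gamma_N(\mathcal E)=(1+o(1))\gamma_N(\mathcal E).
$$

Lemma 4(c) for $N-r$ nodes now bounds the joint density by $1+o(1)$.

For (c), Lemma 4(c) allows us to replace the law of $z(X)$ by $\gamma_N$ conditioned on $\mathcal E$. Put $y_i=\sqrt{\lambda_i}\,z_i/\varepsilon$. Then $y$ lies in the unit ball, with density proportional to $\exp(-\frac12\sum_i\beta_iy_i^2)$, where $\beta_i=N\varepsilon^2/\lambda_i$ is nondecreasing. For $l<i$, comparing the density at $y$ with that at the point obtained by exchanging $y_l$ and $y_i$ gives $\mathbb Ey_l^2\ge\mathbb Ey_i^2$. Hence $\mathbb Ey_i^2\le1/i$.

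Take $a<a'<1<a''\le2$. By (9),

$$
\mathbb E\sum_{D(a')<i\le D(a'')}y_i^2\le(a''/a')^d-1+o(1).
$$

Furthermore, $\sum_{i>D(a'')}y_i^2\le\varepsilon^{2a''-2}|z|^2\to0$ in probability, since $|z|\le\rho$ with probability tending to 1.

For $i\le D(a')$, we have $\beta_i\le N\varepsilon^{2-2a'}=o(1)$. Given the other coordinates, the first $D(a')$ coordinates are therefore uniform in a ball, up to a density factor $1+o(1)$. By concentration in a high-dimensional ball, in probability,

$$
\sum_{i\le D(a)}y_i^2=\bigl((a/a')^d+o(1)\bigr)\Bigl(1-\sum_{i>D(a')}y_i^2\Bigr).
$$

Letting $a'$ and $a''$ tend to 1 gives the first limit. Since it holds for every $a<1$ and $|y|\le1$, we have $|y|\to1$ in probability. This gives the second limit. (QED)

### 4.4 Rigidity of the nodes

For an arbitrary formula, a $k$-move can preserve all moments of degree less than $k$, for example when the nodes are collinear. We show that in a typical formula, degree $Ck^{1/d}$ detects every $k$-move. Put $m_r=\lceil dr^{1/d}\rceil$, so that $\dim\Pi_{m_r}\ge r$.

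**Definition 6** A formula $X$ is *$k$-generic* if every index set $S$ with $2\le r=|S|\le k$ has a subset $S'$ with $|S'|>r/2$ and the following property. Any values in $[-1,1]$ prescribed at the nodes $x_j$, $j\in S'$, are interpolated by some $p\in\Pi_{m_r}$ with $\|p\|_\infty\le N^{10m_r}$.

**Lemma 7** Let $X$ be uniform in $\Omega'$. With probability tending to 1, for all $k\le\sqrt N$, every $Y$ with $\operatorname{dist}(X,Y)\le N^{-10m_k}$ is $k$-generic.

**Proof** Fix $2\le r\le\sqrt N$ and put $m=m_r$. Define $v(x)\in\Pi_m$ by $\langle v(x),p\rangle_{L^2}=(m+1)^{-d}p(x)$ for $p\in\Pi_m$. By (1), $\|v(x)\|_2\le1$. Let $V(S)$ be the volume of the parallelepiped spanned by $v(x_j)$, $j\in S$.

For $S=\{1,\dots,r\}$, we have $V(S)=\prod_ih_i$, where $h_i$ is the distance from $v(x_i)$ to the span of its predecessors. Given $x_1,\dots,x_{i-1}$, choose $p\in\Pi_m$ vanishing at these points with $\|p\|_2=1$. Then $h_i\ge(m+1)^{-d}|p(x_i)|$, so (2) gives $\int_Eh_i^{-1/(2m)}dx_i\le C$. Hence $\int_{E^r}V(S)^{-1/(2m)}\le C^r$. By Lemma 5(b),

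$$
\mathbb P\{V(S)<N^{-4mr}\}\le2C^rN^{-2r}.
$$

There are at most $N^r$ sets of size $r$. Summing over $r$, we find that with probability tending to 1, $V(S)\ge N^{-4m_rr}$ for all $S$ with $2\le r=|S|\le\sqrt N$.

Fix such an $S$. Let $V_j\le1$ be the largest value of $V$ on its subsets of size $j$. The product of $V_j/V_{j-1}$ over $r/2<j\le r$ is at least $N^{-4mr}$ and has at least $r/2$ factors. Thus $V_j/V_{j-1}\ge N^{-8m}$ for some $j>r/2$.

Let $S'$ attain this $V_j$. Each $v(x_i)$, $i\in S'$, has distance at least $N^{-8m}$ from the span of the others. The dual basis and (1) give Lagrange polynomials for $S'$ with supremum norm at most $N^{8m}$. Hence values in $[-1,1]$ are interpolated with norm at most $N^{9m}$.

Now let $r\le k$, and move each node by at most $N^{-10m_k}$. By (1), the values of this interpolant change by at most $2\sqrt d\,m^2N^{-m}\le1/2$. Interpolating the residual repeatedly gives an exact interpolant at the moved nodes, with norm at most $2N^{9m}\le N^{10m}$. (QED)

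The next lemma passes from half of the nodes of $S$ to all of them, and to arbitrary destinations. Testing with a nonnegative polynomial that vanishes at the nodes is a standard device in the recovery of positive measures; see [14].

**Lemma 8** There is $C_1=C_1(d)$ with the following property. If $1\le k\le N$, $X$ is $k$-generic, and $Y$ is obtained from $X$ by a $k$-move, then

$$
\operatorname{dist}(X,Y)\le N^{C_1k^{1/d}}\|\sigma_X-\sigma_Y\|_K .
$$

**Proof** Let $S$ be a set of $k$ indices containing all changed nodes. Put $\nu=\sum_{j\in S}(\delta_{y_j}-\delta_{x_j})$ and $\delta=\|\nu\|_K=N\|\sigma_X-\sigma_Y\|_K$. We write $\Lambda$ for numbers of the form $N^{Ck^{1/d}}$, where $C$ may change from line to line.

We first claim that for each $y\in E$ there are $i\in S$ and a polynomial $P$ such that

$$
\deg P\le Ck^{1/d},\quad\|P\|_\infty\le\Lambda,\quad P(y)=1,\quad P(x_j)=0\ \ (j\in S\setminus\{i\}). \tag{10}
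$$

Start with the set $S$. If the current set has $r\ge2$ elements, take its subset $S'$ from Definition 6. Split $S'$ into two nonempty parts, each of size at least $r/6$. Let $p$ interpolate 0 on the first part and 1 on the second. One of $p$ and $1-p$ has modulus at least $1/2$ at $y$. Divide it by its value at $y$, and delete the part on which it vanishes.

This produces a factor of degree at most $m_r$ and norm at most $N^{11m_r}$. The remaining set is nonempty and has at most $5r/6$ elements. Repeat until one index $i$ remains. The degrees sum to at most $Ck^{1/d}$, so the product of the factors satisfies (10). If $y=x_j$ with $j\in S$, the remaining index must be $j$. We then call the polynomial $P_j$.

Each test function below has the form $f=wp$ with $\deg p\le Ck^{1/d}$ and $\|p\|_\infty\le\Lambda$. By Lemma 2(b), $|\int f\,d\nu|\le\Lambda\delta$. By (1), the first and second derivatives of $f$ are bounded by $\Lambda$ on $E$.

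First, apply (10) to $y=y_l$ with $l\in S$, and put $\pi(l)=i$. The function $f(x)=w(x)P(x)^2|x-x_i|^2$ is nonnegative and vanishes at every $x_j$, $j\in S$. Therefore

$$
|y_l-x_{\pi(l)}|^2\le\Lambda\delta\qquad(l\in S). \tag{11}
$$

Second, take $f=wP_j^2/w(x_j)$. By (11),

$$
|\#\pi^{-1}(j)-1|\le\Lambda(\delta+\sqrt\delta).
$$

For a suitable $\Lambda$, either $\delta\ge1/\Lambda$ or the right-hand side is less than 1. In the first case, the lemma follows from $\operatorname{dist}(X,Y)\le\sqrt d$. In the second case, $\pi$ is a bijection, and we relabel $Y$ so that it is the identity.

Finally, for a unit vector $\xi$, take $f(x)=w(x)P_j(x)^2\,\xi\cdot(x-x_j)/w(x_j)$. This function vanishes at every $x_l$, $l\in S$. Its gradient is $\xi$ at $x_j$ and zero at the other $x_l$. By Taylor's formula and (11),

$$
\Bigl|\int f\,d\nu-\xi\cdot(y_j-x_j)\Bigr|\le\Lambda\delta.
$$

Hence $|y_j-x_j|\le\Lambda\delta$ for all $j\in S$. (QED)

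### 4.5 Proof of the main theorem

**Proof of Theorem 3** By Lemma 5, we may draw $X^{(0)}$ from $\Omega'$. We work on an event of probability tending to 1 on which $X^{(0)}\in\mathcal G$, the conclusion of Lemma 7 holds, and the limits in Lemma 5(c) hold for the three values of $a$ chosen below. By (8), $e(X^{(0)})=(1+o(1))\varepsilon$. We take $C_0\ge C_1+10(d+1)+1$.

(i) Since $e(X^{(0)})\ge\varepsilon/2$, condition (5) implies $k\le L^d\le\sqrt N$. Suppose that $X^{(0)},\dots,X^{(t-1)}$ are within distance $N^{-10m_k}$ of $X^{(0)}$. They are then $k$-generic by Lemma 7. Lemma 8 and (5) give

$$
\operatorname{dist}(X^{(0)},X^{(t)})\le N^{C_1k^{1/d}}\sum_{s<t}\bigl(e(X^{(s)})+e(X^{(s+1)})\bigr)\le\varepsilon^{1-\theta}N^{-10m_k}.
$$

By induction, this holds for all $t\le T$. In particular, $|z(X^{(T)})-z(X^{(0)})|\le N\varepsilon^{1-\theta}$ by (1).

Choose $a\in(\theta,1)$ with $a^d<\theta^d+\eta/2$. For $i>D(a)$, we have $\sqrt{\lambda_i}<\varepsilon^a$. Keeping only these coordinates in (8), we obtain

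$$
e(X^{(T)})\ge\Bigl(\sum_{i>D(a)}\lambda_iz_i(X^{(0)})^2\Bigr)^{1/2}-N\varepsilon^{1+a-\theta}-\varepsilon^2=\bigl(\sqrt{1-a^d}+o(1)\bigr)\varepsilon .
$$

The last step uses Lemma 5(c) and (4). This proves (i).

For (ii) and (iii), given $a\in(0,1)$, put $z=z(X^{(0)})$ and $b=-(z_1,\dots,z_{D(a)},0,\dots,0)^\top$. Then

$$
|b|\le\varepsilon^{1-a},\qquad Q(z+sb)\le\varepsilon\ \ (0\le s\le1),\qquad Q(z+b)^2=(1-a^d+o(1))\varepsilon^2. \tag{12}
$$

(ii) Choose $a\in(0,\theta)$ with $a^d>\theta^d-\eta/2$. Divide the path of Lemma 4(b) into $M=\lceil N^2\varepsilon^{-a}\rceil$ equal time intervals. In each interval, every node moves by at most $\varepsilon/N$. Perform these $N$ displacements one at a time.

Since $\|\delta_x-\delta_y\|_K\le|x-y|$, all intermediate errors are at most $\varepsilon+\varepsilon^2+\varepsilon/N$. Their sum is at most $2\varepsilon(NM+1)$, which satisfies (5) with $k=1$ by (4) and $a<\theta$. The bound on the final error follows from (8) and (12).

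(iii) Choose $a$ with $1-a^d<\eta^2/2$. Write each of the $dN$ coordinates of the nodes as $\sin^2(\phi_\alpha/2)$. Every real choice of the angles $\phi_\alpha$ gives a formula in $E^N$. At $X^{(0)}$, the vectors $g_\alpha=N\,\partial z/\partial\phi_\alpha$ satisfy $N^{-1}\sum_\alpha g_\alpha g_\alpha^\top=G\succeq I$.

Choose $D$ of these vectors whose matrix $J$ has the largest absolute determinant. By Cramer's rule, each $g_\alpha$ is a combination of the columns of $J$ with coefficients in $[-1,1]$. Hence $I\preceq G\preceq dD\,JJ^\top$.

Regard $z$ as a function of the $D$ chosen angles. At the initial point, the inverse of its derivative has norm at most $N\sqrt{dD}\le N^2$. Its second derivative has norm at most $Cq^C/N\le1$ everywhere. By the contraction mapping theorem, its image contains the ball of radius $N^{-4}/4$ around $z(X^{(0)})$.

By (4) and (12), this ball contains $z(X^{(0)})+b$. The corresponding formula has error at most $\eta\varepsilon$ by (8) and (12). It differs from $X^{(0)}$ in at most $D\le C(L/\log L)^d$ nodes. Enlarging $C_0$ if necessary completes the proof. (QED)

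## 5. Limits of the geometric bound

Inequality (3) holds for every initial formula. We now consider bounds of the same kind for descent methods with $k$-moves:

$$
e(X^{(t)})\le F+(1-1/R)^t\,e(X^{(0)})\qquad\text{for all }X^{(0)}\in E^N,\ t\ge0. \tag{13}
$$

**Theorem 9** Let $c$ and $C_0$ be as in Theorem 3.

(i) Let $k=k_N\to\infty$ with $k\le N^{c/2}$. If a descent method with $k$-moves satisfies (13) with $1\le R\le N^{k^{1/d}}$, then $F\ge N^{-(2C_0+5)k^{1/d}}$ for large $N$.

(ii) There is $k_0=k_0(d)$ such that, for $k_0\le k\le N$, the method that always makes a best $k$-move satisfies (13) with $R=3N/k$ and $F=\exp(-k^{1/(3d)})$.

Part (ii) counts iterations and says nothing about the cost of finding a best move. Its proof uses the following special case of a theorem of Kane [15]. Let $\nu$ be a probability measure with support $E$. Let $\kappa$ be the supremum of $\sup p/|\inf p|$ over nonzero $p\in\Pi_m$ with $\int p\,d\nu=0$. Then, for every integer $r\ge(\kappa+1)\dim\Pi_m$, some equal-weight formula with $r$ nodes integrates $\Pi_m$ exactly with respect to $\nu$.

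**Proof** (i) Apply Theorem 3 with $\varepsilon=N^{-(2C_0+4)k^{1/d}}$, $\theta=1/2$ and $\eta=1/4$. The first $T=\lceil2R\rceil$ iterations satisfy (5). Thus $\varepsilon/2\le e(X^{(T)})\le F+\exp(-2)\,\varepsilon$, and $F\ge\varepsilon/3$.

(ii) Put $M=\lfloor k/2\rfloor$, and let $m$ be the largest integer with $2(m+1)^{3d}\le M$. Given $X$, consider the nonempty polytope of $\omega\in[0,1]^N$ with

$$
\sum_j\omega_jp(x_j)=\frac MN\sum_jp(x_j)\qquad(p\in\Pi_m).
$$

A vertex $\omega$ has at most $\dim\Pi_m\le M$ fractional coordinates. Hence its support $S$ satisfies $M\le|S|\le2M\le k$. The probability measure

$$
\nu=\frac1{|S|}\Bigl(M\mu+\sum_{j\in S}(1-\omega_j)\delta_{x_j}\Bigr)
$$

satisfies $\nu\ge\mu/2$. By (1), $\|g\|_\infty\le(m+1)^{2d}\|g\|_1$ for $g\in\Pi_m$. Applying this to $g=p-\inf p$ gives $\kappa+1\le2(m+1)^{2d}$.

Kane's theorem gives nodes $y_j$, $j\in S$, that integrate $\Pi_m$ exactly with respect to $\nu$. Let $Y$ be the result of replacing $x_j$ by $y_j$ for $j\in S$. The measure $N\sigma_Y-(N-M)\sigma_X$ annihilates $\Pi_m$ and has total variation at most $6M$. By Lemma 2(a),

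$$
e(Y)\le\Bigl(1-\frac MN\Bigr)e(X)+\frac MN\,6\tau_m .
$$

A best $k$-move does at least as well. For large $k$, we have $M\ge k/3$ and $6\tau_m\le\exp(-k^{1/(3d)})$. Iteration gives (13). (QED)

## 6. Conclusion

In this paper, we proved a lower bound for methods that improve a Gaussian kernel quadrature formula on the cube by moving $k$ nodes at a time. In the range (4), it holds from almost all formulas of the given accuracy and for every sequence of moves satisfying (5). The fraction $\theta^d$ is sharp under that condition. For $\varepsilon=\exp(-N^c)$, the critical value of $k$ is sharp up to a constant factor.

The results are asymptotic, and we have not optimized $c$. They do not bound the running time from an independent random sample, since a method might pass only through atypical formulas. Closing the gap between the exponents $1/(3d)$ and $1/d$ in Theorem 9 also remains open.
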